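# Faster $L_1$ Isotonic Regression in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give deterministic algorithms for exact weighted $L_1$ isotonic regression on $n$ distinct points of the plane with componentwise ordering. The time is $O(n\log\log n)$ when the points form a grid and $O(n\log n)$ when they are in arbitrary position, improving Stout's bounds of $\Theta(n\log n)$ and $\Theta(n\log^2 n)$. The second bound is optimal for algebraic computation trees when the points are not presorted. Data values and non-negative weights may be arbitrary reals, which are added, subtracted and compared at unit cost. For points in arbitrary position, the method also speeds up approximate $L_p$ regression with positive weights, $1<p<\infty$, given unit-cost products and powers.

**Keywords** Isotonic regression · Median regression · Partitioning · Grid · Dominance ordering · Dynamic trees

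## 1 Introduction

Let $V$ be a set of $n$ distinct points in the plane, with $u\preceq v$ iff each coordinate of $u$ is at most the corresponding coordinate of $v$. Each $v\in V$ has a real *data value* $y_v$ and a *weight* $w_v\ge 0$. A real function $\mathbf f$ on $V$ is *isotonic* if $u\preceq v$ implies $f_u\le f_v$. For $1\le p<\infty$, an $L_p$ *isotonic regression* is an isotonic function minimizing

$$\sum_{v\in V} w_v\,|y_v-f_v|^p .$$

We call $V$ a *grid* if it is $\{1,\dots,c\}\times\{1,\dots,r\}$ and the data is supplied as an array.

Such regressions are used when a response is believed to increase with each of two variables, as toxicity might with the doses of two drugs, but no formula for it is assumed. The $L_1$ metric limits the influence of outliers.

Table 1 compares our results with those of Stout [17, Theorems 4.1(a), 4.1(b) and 5.4], which to our knowledge are the fastest published for these problems.

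**Table 1** Times for weighted data. In the last row $K=2+\lfloor(\max y_v-\min y_v)/\delta\rfloor$

| Ordered set | Metric | Stout [17] | This paper |
|---|---|---|---|
| 2-dim grid | $L_1$ | $\Theta(n\log n)$ | $O(n\log\log n)$, Theorem 3.1 |
| 2-dim arbitrary | $L_1$ | $\Theta(n\log^2 n)$ | $\Theta(n\log n)$, Theorem 4.1 |
| 2-dim arbitrary | $L_p$, to within $\delta$ | $\Theta(n\log n\log K)$ | $O(n\log n+n\log K)$, Theorem 5.1 |

Stout's $L_1$ algorithms halve the range of possible regression values at each of $\Theta(\log n)$ stages. A stage uses dynamic programming, related to that of Spouge, Wan and Wilbur [16], and takes $\Theta(n)$ time for a grid and $\Theta(n\log n)$ for arbitrary points. Later improvements [11, 18, 19] concern higher dimensions and general DAGs. Recent flow algorithms [3, 20] also apply to general DAGs, but their bounds assume integer weights and do not improve the 2-dimensional times. Rote [14] gave a simple $O(n\log n)$ algorithm for linear orders. Fernandes [6] proposed an adaptation of it to grids, without claiming a better time.

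We retain Stout's partitioning, reviewed in Sect. 2, and pass information from each stage to the next.

For grids (Sect. 3), solutions for two earlier thresholds are kept in each small tile, and a stage updates whichever needs fewer changes. The solutions are forests resembling the normalized trees of Lerchs and Grossmann [12], maintained by pivots in dynamic trees in the manner of Klein [10]. The use of tiles of polylogarithmic size follows Italiano et al. [8], who accelerated Reif's planar minimum cut algorithm [13] in this way. Their tiles have fixed costs and can be summarized in advance, whereas here the costs change with the threshold.

For arbitrary points (Sect. 4), a stage is a weighted form of the greedy matching of Karp, Luby and Marchetti-Spaccamela [9], which needs one predecessor search per point. We show that all of the searches for a given point, over all stages, can be done in $O(\log n)$ total time. Section 5 applies this to $L_p$, and Sect. 6 has closing remarks.

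All times are worst case on a RAM with $O(\log n)$-bit words for indices and unit-cost addition, subtraction and comparison of reals.

## 2 Partitioning

The reduction in this section is known; see Hochbaum and Queyranne [7] and Stout [17, Sect. 2]. We prove a version without ties.

A set $X\subseteq V$ is an *upper set* if $u\in X$ and $u\preceq v$ imply $v\in X$. The *gain* of $v$ at threshold $\lambda$ is

$$g_\lambda(v)=\begin{cases} w_v+n\epsilon & \text{if } y_v>\lambda,\\ -w_v-(n+1)\epsilon & \text{if } y_v\le\lambda,\end{cases}\tag{1}$$

and $g_\lambda(X)=\sum_{v\in X}g_\lambda(v)$. Here $\epsilon$ is a positive infinitesimal. That is, gains are pairs, added componentwise and compared lexicographically. They have two properties:

- **(G1)** $g_\lambda(v)$ is nonincreasing in $\lambda$.
- **(G2)** $g_\lambda(X)\ne0$ whenever $X\neq\emptyset$.

Property (G2) holds because $in=j(n+1)$ with $0\le i\le n$ forces $i=j=0$.

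**Lemma 2.1** *Suppose the gains satisfy (G1) and (G2).*

*(a) For each $\lambda$ there is a unique upper set $U_\lambda$ of maximum gain, and $U_\mu\subseteq U_\lambda$ when $\lambda\le\mu$.*

*(b) If $a\le\lambda\le b$ and $R=U_a\setminus U_b$, then $U_\lambda\cap R$ is the upper set of the ordered set $R$ with maximum gain at $\lambda$.*

*Proof* Let $\lambda\le\mu$, and let $X$ and $Y$ be upper sets of maximum gain at $\lambda$ and $\mu$. Comparing $X$ with $X\cup Y$ gives $g_\lambda(Y\setminus X)\le0$. Comparing $Y$ with $X\cap Y$ gives $g_\mu(Y\setminus X)\ge0$. By (G1) both are 0, so $Y\subseteq X$ by (G2). Taking $\lambda=\mu$ gives uniqueness.

If $X$ is an upper set of $R$, then $X\cup U_b$ is an upper set of $V$ with gain $g_\lambda(X)+g_\lambda(U_b)$. By (a), $U_\lambda$ has this form, which proves (b). $\square$

We always take $U_{-\infty}=V$ and $U_\infty=\emptyset$, in agreement with (1).

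**Lemma 2.2** *For the gains (1), let $z_v$ be the least data value $\lambda$ such that $v\notin U_\lambda$. Then $\mathbf z$ is an $L_1$ isotonic regression.*

*Proof* The set $U_\lambda$ changes only at data values. It is $V$ below the least of them and empty at the greatest. Hence $\{v:z_v>\lambda\}=U_\lambda$ for all $\lambda$, and $\mathbf z$ is isotonic. Let $g^0$ denote the gain with $\epsilon=0$. For any isotonic $\mathbf f$,

$$\sum_v w_v|y_v-f_v|=\int_{-\infty}^{\infty}\Big(\sum_{y_v>\lambda}w_v-g^0_\lambda(\{v:f_v>\lambda\})\Big)\,d\lambda ,$$

since the integrand is the weight of the vertices for which exactly one of $y_v,f_v$ exceeds $\lambda$. Taking $\mathbf f=\mathbf z$ minimizes the integrand at every $\lambda$. $\square$

Thus $U_a\setminus U_b$ consists of the vertices with $z_v\in(a,b]$. Partitioning splits this set at some $\lambda$ and continues with the intervals $(a,\lambda]$ and $(\lambda,b]$.

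For $L_1$ we assume that the data values are distinct, breaking ties by index. This solves the problem for an arbitrarily small perturbation of the values, and hence, by continuity, for the original values.

## 3 2-Dimensional Grids

**Theorem 3.1** *An $L_1$ isotonic regression of weighted data on a 2-dimensional grid with $n$ vertices can be found in $O(n\log\log n)$ time.*

Section 3.1 represents $U_\lambda$ by a forest, and Sect. 3.2 shows how to update this forest within a tile. The algorithm is in Sect. 3.3 and its analysis is in Sect. 3.4. Throughout, the gains are those of (1).

### 3.1 Pointer Forests

Give each vertex $(i,j)$ an *up arc* to $(i,j+1)$ and a *left arc* to $(i-1,j)$. At the top and left borders these arcs leave the grid. The *diagonal* of $(i,j)$ is $j-i$, and every arc increases it by 1. In order of increasing diagonal, define *values* $\sigma_\lambda$ and *flows* $\phi_\lambda$ by

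$$\sigma_\lambda(v)=g_\lambda(v)+\sum_{e\text{ into }v}\phi_\lambda(e),\qquad
\phi_\lambda(e)=\begin{cases}\max\{\sigma_\lambda(u),0\}& e\text{ the up arc of }u,\\ \min\{\sigma_\lambda(u),0\}& e\text{ the left arc of }u.\end{cases}\tag{2}$$

At threshold $\lambda$, vertex $v$ *points* along its up arc if $\sigma_\lambda(v)>0$, and along its left arc otherwise.

By induction, $\sigma_\lambda(v)$ is the total gain of the vertices whose pointer path contains $v$, so it is nonzero. Also by induction, values and flows are nonincreasing in $\lambda$. Each $v$ therefore has a data value $\theta_v$ such that $v$ points up iff $\lambda<\theta_v$. We call $y_v$ and $\theta_v$ the two *events* of $v$, counting both even if they are equal. The algorithm does not know the $\theta_v$ in advance.

**Lemma 3.2** *A vertex is in $U_\lambda$ iff its pointer path at $\lambda$ leaves the grid through the top.*

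*Proof* Let $\chi(v)$ be 1 if the path from $v$ leaves through the top and 0 otherwise. Set $\chi=1$ above the grid and $\chi=0$ to its left. We claim that

$$\chi(i-1,j)\le\chi(i,j)\le\chi(i,j+1).$$

The middle term equals one of the outer terms, so it suffices to compare those. This is immediate if either position is outside the grid. Otherwise, induction on decreasing diagonals gives $\chi(i-1,j)\le\chi(i-1,j+1)\le\chi(i,j+1)$. Hence the vertices with $\chi=1$ form an upper set. Its gain is the total flow $F$ leaving through the top.

By (2), the gain of any upper set $X$ is the flow leaving $X$ minus the flow entering it. Arcs entering $X$ are up arcs and have flow $\ge0$. Arcs leaving $X$ either go through the top or are left arcs, with flow $\le0$. Thus $g_\lambda(X)\le F$. $\square$

A *region* with interval $(a,b]$ is a union of connected components of the subgrid induced by $U_a\setminus U_b$.

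**Lemma 3.3** *Let $R$ be a region with interval $(a,b]$, and let $a\le\lambda\le b$. At $\lambda$, no vertex outside $R$ points into $R$. A vertex of $R$ whose pointer leaves $R$ is in $U_\lambda$ iff it points up.*

*Proof* Let $u\notin R$ be a neighbor of $v\in R$. If $u$ is above or to the right of $v$, then $u\in U_b\subseteq U_\lambda$. If it is below or to the left, then $u\notin U_a$, so $u\notin U_\lambda$. With Lemma 3.2 this gives the second statement.

If $u$ points up to $v$ at $\lambda$, it also does so at $a$, which contradicts $u\notin U_a$, $v\in U_a$. If $u$ points left to $v$ at $\lambda$, it also does so at $b$, which contradicts $u\in U_b$, $v\notin U_b$. $\square$

It follows that $U_\lambda\cap R$ depends only on the gains in $R$, and can be found from (2) in $O(|R|)$ time. Call $y_v$ an *active value* of $R$ if $v\in R$ and $y_v\in(a,b]$. The set $U_\lambda\cap R$ changes only at active values, so every regression value on $R$ is an active value. If there are $m$ of them, splitting at their median until one remains determines $\mathbf z$ on $R$ in $O(|R|\log(m+1))$ time. We call this the *direct method*. It is essentially Stout's algorithm.

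### 3.2 Pieces and Snapshots

Assume $n\ge4$, and let $k=\lceil3\lg\lg n\rceil$ and $B=2^k$. The *order* of an arc joining rows, or columns, $i$ and $i+1$ is the largest $\ell$ such that $2^\ell$ divides $i$. At most $2n/2^\ell$ arcs have order $\ge\ell$, and removing them leaves rectangles with sides at most $2^\ell$. For $\ell=k$ these rectangles are the *tiles*.

The unfinished vertices are kept divided into regions. A *piece* is a nonempty intersection of a region with a tile. An arc is

- *inner* if its ends are in the same piece,
- a *port* if its ends are in different pieces of the same region,
- *dead* otherwise.

By Lemma 3.3, a dead arc entering a region with interval $(a,b]$ has flow 0 throughout $[a,b]$.

Let $Q$ be a set of vertices in one tile. A *snapshot* of $Q$ stores a gain and a pointer for each vertex. Some arcs with both ends in $Q$ are *attached*. Every other arc into a vertex of $Q$ is *detached* and stores a flow. The *input* of $v$ is its stored gain plus the flows stored on detached arcs into $v$. Pointers along attached arcs form a forest, and the value of $v$ is the sum of the inputs in its subtree. We require that vertices pointing up have value $\ge0$ and vertices pointing left have value $\le0$.

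The snapshot is *at* $\lambda$ if its stored gains and flows are $g_\lambda$ and $\phi_\lambda$. By induction on diagonals its values are then $\sigma_\lambda$. Since these are nonzero, its pointers are also those at $\lambda$. To detach an arc, we store its current flow and cut it from the forest if it is there. This changes no value.

The forest is kept in dynamic trees [15]; see also [1, Theorems 1–3]. These support the following operations, each in worst-case time logarithmic in the size of the trees involved:

- link, cut, find a root, or read a value;
- add a number to all values on the path from a vertex to its root;
- on such a path, find the least value among vertices pointing up, or the greatest among vertices pointing left, with a vertex attaining it.

For structures that keep numbers on edges, put each value on the edge to the parent and give each root a dummy parent.

**Lemma 3.4** *Suppose $Q$ has a snapshot at $\mu$ in which no arc of order $\ge\ell$ is attached. Let $E$ be a given set of detached arcs into $Q$ that includes all those whose flows at $\mu$ and $\lambda$ differ. Suppose that $\phi_\lambda$ is known on the arcs of $E$ with tails outside $Q$, and that the vertices of $Q$ whose gains at $\mu$ and $\lambda$ differ can be listed in constant time apiece. Let $e$ be the number of events of $Q$ in $(\min\{\mu,\lambda\},\max\{\mu,\lambda\}]$.*

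*Then the snapshot can be moved to $\lambda$ in $O((e+|E|)(\ell+1)+\sqrt B)$ time. Given a limit $e_0$, in $O((e_0+|E|+1)(\ell+1)+\sqrt B)$ time one can complete the move if $e\le e_0$, and abandon it otherwise.*

*Proof* Suppose $\lambda>\mu$; the other case is symmetric. Inputs then only decrease. To decrease the input of $v$ by $\Delta$, repeat the following until $\Delta=0$.

Let $\eta$ be the minimum of $\Delta$ and the values of the vertices pointing up on the path from $v$ to its root. Subtract $\eta$ from $\Delta$ and from all values on this path. If $\Delta$ is still positive, some vertex on the path points up and has value 0. Switch it to point left.

A switch takes at most one cut and one link and changes no value, so the sign requirement is maintained. Each tree has at most $4^\ell$ vertices, so a repetition takes $O(\ell+1)$ time.

One such decrease is needed for each changed gain and each arc of $E$. Perform them in order of the diagonal of the vertex affected. A tile meets fewer than $2B$ diagonals, so radix sort gives this order in linear time plus $O(\sqrt B)$. When we reach an arc of $E$ whose tail $u$ is in $Q$, all inputs on diagonals up to that of $u$ are final. The value of $u$ is then $\sigma_\lambda(u)$, which gives the arc's new flow.

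Pointers switch only from up to left, and at the end they are the pointers at $\lambda$. Hence the switched vertices are exactly those with $\theta_v\in(\mu,\lambda]$, and the changed gains and switches number $e$ in total. To enforce a limit, count the changed gains while listing them, and then count the switches as they occur. $\square$

Each piece of a region with interval $(a,b]$ has a record containing:

- a snapshot at $a$ and a snapshot at $b$, with all inner arcs attached;
- for each snapshot, a list of the vertices pointing along dead up arcs and a list of those pointing along dead left arcs;
- lists of its vertices, its ports, and its inner arcs of each order;
- its active values in sorted order, with a pointer to their median.

The lists are doubly linked and their lengths are stored. A switch, the death of an arc, or the deletion of an active value changes them in constant time. Each vertex knows its piece. A region lists its pieces in order of their tiles' diagonals in the grid of tiles, so every port leads to a later piece.

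Initially the grid is one region with interval $(-\infty,\infty]$. We rank the data values within each tile, evaluate (2) at $\pm\infty$, and build the records. This takes $O(nk)$ time.

### 3.3 A Partitioning Step

A region $R$ with interval $(a,b]$ is processed in four phases.

**Phase 1: choose the threshold.** A piece without ports is a region by itself. Remove all such pieces from $R$ and finish them by the direct method. If $m<8$ active values remain, finish $R$ by the direct method too.

Otherwise, weight the median of each piece having active values by the number it has. Let $\lambda$ be a weighted median of these medians, as in [17, Sect. 6]. This takes time linear in the number of pieces. At least $m/4$ active values are $\le\lambda$ and at least $m/4$ are $\ge\lambda$. Hence each new region will have at most $3m/4+1\le7m/8$ active values, and the recursion has depth $O(\log n)$.

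**Phase 2: find the pointers at $\lambda$.** Process the pieces in order. When piece $Q$ is reached, $\phi_\lambda$ is known on its incoming ports. Perform trials $t=2k,2k-1,\dots,0$, stopping as soon as a move is completed.

> *Trial $t$.* For each of the two snapshots in turn, detach the inner arcs of order $\ge2t$, highest order first. Try to move the snapshot to $\lambda$ by Lemma 3.4, with $\ell=2t$, limit $e_0=|Q|/2^t$, and $E$ consisting of the incoming ports and the detached inner arcs. If the move is abandoned, undo it and the detachments.

Undoing uses a log of memory writes, and costs no more than the work undone. Let

$$\kappa(Q)=\min\{\text{number of events of }Q\text{ in }(a,\lambda],\ \text{number of events of }Q\text{ in }(\lambda,b]\}.$$

Trial $t$ succeeds iff $\kappa(Q)\le|Q|/2^t$. Since $Q$ has $2|Q|$ events, $\kappa(Q)\le|Q|$ and some trial succeeds. The moved snapshot supplies $\phi_\lambda$ on the outgoing ports.

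**Phase 3: find the partition.** We first decide whether the head of each port and each detached inner arc is in $U_\lambda$. Take the pieces in reverse order, and the heads within a piece by decreasing diagonal. Find the root of the head's tree in the moved snapshot. If the root points along a dead arc, Lemma 3.3 gives the answer. Otherwise it points along a port or a detached inner arc whose head has already been decided, and the answer is the same.

For a piece $Q$, let $Q^+=Q\cap U_\lambda$ and $Q^-=Q\setminus U_\lambda$. A vertex whose pointer leaves $Q$ is the tail of a port or is on one of the two lists for dead arcs. We therefore know which of these vertices are in $Q^+$ and which are in $Q^-$. Search backward along pointers within $Q$ from both groups, alternating one vertex at a time until one search ends, as in Even and Shiloach [5]. This lists the smaller of $Q^+$ and $Q^-$ in time proportional to its size plus the number of ports of $Q$.

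**Phase 4: update the records.** Save the partition and the flows on the ports, and undo all remaining changes of Phase 2. For each $Q$, move the smaller part and its list entries to a new record, radix sorting its active values by their ranks in the tile. Distribute the ports between the parts and discard any empty part.

Find the arcs between $Q^+$ and $Q^-$ by scanning the smaller part, and detach them in both snapshots. These arcs become dead, as do ports whose ends have been separated. Now each of $Q^+$ and $Q^-$ has snapshots at $a$ and $b$.

Move the snapshot of $Q^+$ at $a$, and the snapshot of $Q^-$ at $b$, to $\lambda$. For this use Lemma 3.4 with $\ell=k$ and no limit, where $E$ consists of the incoming ports and the incoming newly dead arcs. The flows on the former were saved, and the flows on the latter are 0 by Lemma 3.3. Finally, delete the values that are no longer active from the ends of the sorted lists.

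The sets $Q^-$ are now the pieces of a region with interval $(a,\lambda]$, and the sets $Q^+$ are the pieces of a region with interval $(\lambda,b]$. Their records are correct, and we recurse on both.

### 3.4 Running Time

We show that the total time is $O(nk)$. Call an event of a vertex *pending* if it lies in the interval of the vertex's region.

*Direct method.* Each vertex is finished once, in a region with at most $\max\{B^2,7\}$ active values. The total is $O(nk)$.

*Overhead for pieces and ports.* In one step, the terms $\sqrt B$ and other fixed costs amount to $O(k\sqrt B)$ per piece, and each port costs $O(k^2)$. At each depth of the recursion there are at most $2n/B$ ports, and every piece that survives Phase 1 has a port. The total is $O(nk\log n/\sqrt B)=O(n)$.

*Splitting.* A vertex is in the smaller part of its piece at most $\lg B^2=2k$ times, at constant cost each time. An arc dies once, at cost $O(k)$. The events handled in Phase 4 are those of $Q^+$ in $(a,\lambda]$ and those of $Q^-$ in $(\lambda,b]$. They cease to be pending, so each event is handled in Phase 4 at most once, at cost $O(k)$. The total is $O(nk)$.

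It remains to bound the cost of events and inner arcs in the trials. Let $\Phi(Q)$ be $|Q|$ plus the number of pending events of $Q$. Write $\Phi=\Phi(Q)$ and $\kappa=\kappa(Q)$. Then

$$|Q|\le\Phi\le3|Q|,\qquad 2\kappa\le\Phi,\qquad \Phi(Q^+)+\Phi(Q^-)\le\Phi,\qquad \Phi(Q^\pm)\le\Phi-\kappa. \tag{3}$$

The last inequality holds because each part keeps pending events from only one side of $\lambda$.

*Events in trials.* Let $t^*$ be the trial that succeeds. The events cost

$$O\Big(\sum_{t=t^*}^{2k}(t+1)\big(|Q|/2^t+1\big)\Big)=O\big((t^*+1)|Q|/2^{t^*}+k^2\big).$$

The $k^2$ term is part of the overhead, as is the whole expression if $t^*=2k$. If $t^*<2k$, then $|Q|/2^{t^*+1}<\kappa\le|Q|/2^{t^*}$. By (3), the first term is then $O(\kappa\lg(\Phi/\kappa))$.

Let $\psi(x)=x\lg x$, with $\psi(0)=0$. By (3), $\Phi(Q^+)$ and $\Phi(Q^-)$ can be increased to integers in $[\kappa,\Phi-\kappa]$ whose sum is $\Phi$. Since $\psi$ is convex, and nondecreasing on the non-negative integers,

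$$\psi(\Phi)-\psi(\Phi(Q^+))-\psi(\Phi(Q^-))\ \ge\ \psi(\Phi)-\psi(\Phi-\kappa)-\psi(\kappa)\ \ge\ \kappa\lg(\Phi/\kappa),$$

where the last expression is 0 if $\kappa=0$. The sum of $\psi(\Phi(Q))$ over all pieces starts at no more than $3n\lg(3B^2)$ and is never negative. Hence the events in all trials cost $O(nk)$.

*Inner arcs in trials.* An inner arc of order $\ell<k$ is detached only in trials $t\le\ell/2$. Arcs of higher order are detached before it, so its tree then has at most $4^{\ell+1}$ vertices. Detaching it, updating its flow, and deciding its head in Phase 3 each take $O(\ell+1)$ time. It therefore costs $O((\ell+1)^2)$ in any step in which it is detached by a trial.

In such a step trial $\lfloor\ell/2\rfloor+1$ has failed, so

$$\kappa>|Q|/2^{\ell/2+1}\ge 2^{-\ell/2}\,\Phi/6 .$$

By (3), $\Phi$ of the piece containing the arc's tail is multiplied by at most $1-2^{-\ell/2}/6$. This quantity starts at no more than $3B^2$, never increases, and is always at least 1. Thus there are $O(2^{\ell/2}k)$ such steps for the arc. The total over all arcs is

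$$O\Big(\sum_{\ell\ge0}\frac{n}{2^\ell}\,(\ell+1)^2\,2^{\ell/2}\,k\Big)=O(nk).$$

Since $k=O(\log\log n)$, Theorem 3.1 follows. $\square$

## 4 2-Dimensional Points in Arbitrary Position

**Theorem 4.1** *An $L_1$ isotonic regression of weighted data on $n$ distinct points in the plane can be found in $O(n\log n)$ time. For points with real coordinates that are not presorted, every algebraic computation tree for the problem has depth $\Omega(n\log n)$, even for unit weights and data values in $\{0,1\}$.*

The upper bound follows from Lemma 2.2 and the next proposition, with the sorted data values as thresholds.

**Proposition 4.2** *Suppose the gains satisfy (G1) and (G2), and that each gain and each of the thresholds $\lambda_1<\dots<\lambda_K$ can be obtained in constant time. In $O(n\log n+n\log K)$ time one can find, for every $v$, the largest $i$ with $v\in U_{\lambda_i}$, or that there is none.*

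The proposition is proved in Sects. 4.1 and 4.2, and the lower bound in Sect. 4.3.

### 4.1 The Sweep

Sort the points by first coordinate, breaking ties by the second. The rank $x(v)\in\{1,\dots,n\}$ is the *column* of $v$. Also sort them by second coordinate, breaking ties by the first. "Earlier" and "later" refer to this second order. Then $u\prec v$ iff $u$ is earlier than $v$ and to its left.

The *sweep* of $Q\subseteq V$ at $\lambda$ processes the points of $Q$ from earliest to latest, maintaining a *surplus* $s(u)\ge0$ for each processed point. A point $q$ is *positive* or *negative* according to its gain.

- A positive point receives surplus $g_\lambda(q)$.
- A negative point receives surplus 0 and has *demand* $-g_\lambda(q)$. It takes from the surpluses of processed points to its left, nearest first, until the demand is met or no such surplus remains.

A processed point is *live* while its surplus is positive.

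After the sweep, visit the points from latest to earliest, with a variable $\tau$ that is initially 0. A point $q$ is a *trigger* if it is negative, $x(q)>\tau$, and either its demand was not met or it took from a column less than $\tau$. At a trigger, set $\tau=x(q)$. The point visited is then *low* if its column is at most $\tau$, and *high* otherwise.

**Lemma 4.3** *The high points form the upper set of $Q$ with maximum gain. Moreover:*

*(a) each low positive point gives up all of its surplus, and only to low points;*

*(b) each high negative point has its demand met, and only by high points.*

*Proof* Since $\tau$ never decreases, the high points form an upper set.

Let $u$ be low and positive. Some later trigger $q$ raised $\tau$ from below $x(u)$ to above it. Either $q$ took from a point left of $u$ or its demand was not met, so $u$ had no surplus after $q$ was processed. Any other point supplied by $u$ is thus earlier than $q$, and is visited when $\tau>x(u)$. It is either left of $\tau$ or a trigger, and so it is low. This proves (a). A high negative point is not a trigger, so its demand was met, and its suppliers are high by (a). This proves (b).

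Points of an upper set $X$ supply only points of $X$. Hence $g_\lambda(X)$ is at most the total surplus remaining at the end of the sweep. By (a) and (b), the high points attain this bound. $\square$

**Lemma 4.4** *At any fixed moment of the sweep of $V$, every surplus is a nonincreasing function of $\lambda$.*

*Proof* Write $\xi_+=\max\{\xi,0\}$. Processing $q$ sets $s(q)=g_\lambda(q)_+$. For each processed $u$ left of $q$, it replaces $s(u)$ by

$$\Big(s(u)-\big(-g_\lambda(q)-S\big)_+\Big)_+ ,\tag{4}$$

where $S$ is the total surplus strictly between the columns of $u$ and $q$. These expressions are nondecreasing in the gain and in all old surpluses. The lemma follows from (G1) by induction. $\square$

The algorithm sweeps only sets of the form $U_a\setminus U_b$. The next lemma relates these sweeps to the sweep of $V$.

**Lemma 4.5** *Let $R=U_a\setminus U_b$, $a\le\lambda\le b$, and $v\in R$. Just before $v$ is processed in the sweep of $R$ at $\lambda$, suppose that $u$ and $u'$ are the nearest live points to its left and right. Suppose also that some unprocessed point of $R$ is to the right of $u'$. Then $u$ and $u'$ are also the nearest live points on each side of $v$ just before it is processed in the sweep of $V$ at $\lambda$.*

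*Proof* Let $A=V\setminus U_a$, and run the two sweeps together. At any moment, let $\alpha$ and $\beta$ be the largest columns of unprocessed points of $A$ and of $R$, respectively, or 0 if there are none. Since $U_a$ and $U_b$ are upper sets, processed points of $R$ are right of $\alpha$ and processed points of $U_b$ are right of $\beta$.

By Lemma 4.4, a point of $A$ that is live in the sweep of $V$ at $\lambda$ is also live at that moment of the sweep at $a$. By Lemma 4.3(a), it later supplies a point of $A$ in that sweep, so it is left of $\alpha$. Hence every live point with column in $(\alpha,\beta)$ belongs to $R$.

We claim that each processed point of $R$ left of $\beta$ has the same surplus in both sweeps. Since $\beta$ never increases, and positive points take nothing, it suffices to check the processing of a negative point $q$.

- If $q\in A$, then $x(q)\le\alpha$, so $q$ takes nothing from $R$.
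- If $q\in R$, then $x(q)\le\beta$. For a processed point of $R$ left of $q$, all columns between it and $q$ are in $(\alpha,\beta)$. Thus (4) gives the same result in both sweeps.
- If $q\in U_b$, then $q$ is also negative at $b$. There, by Lemma 4.3(b), its demand is met from columns right of $\beta$. At $\lambda$ its demand is no larger and the surpluses are no smaller, so it again takes nothing left of $\beta$.

The two sweeps therefore have the same live points in $(\alpha,\beta)$. Just before $v$ is processed, this range contains the columns of $u$ and $u'$. $\square$

### 4.2 Locating the Points

Apply binary search to the thresholds. For each nonempty $R=U_a\setminus U_b$, take the middle threshold $\lambda$ among those strictly between $a$ and $b$, sweep $R$, and split it using Lemmas 2.1(b) and 4.3. Each set is kept in order from earliest to latest. Every point takes part in at most $\lceil\lg(K+1)\rceil$ sweeps.

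During a sweep, keep the live points in a doubly linked list ordered by column. Before processing a point, delete from the right end of the list any points that are right of all unprocessed points of $R$. They can never supply anything again, and they are recognized from suffix maxima of the columns. For each negative point, record its leftmost supplier and whether its demand was met.

Each point enters and leaves the list at most once, and a negative point exhausts all but at most one of its suppliers. Thus sweeping and splitting take $O(|R|)$ time, apart from finding the position of each new point in the list. That too is immediate unless the point lies in a *gap*, meaning between two consecutive points of the list.

For $0\le i<j\le n+1$, let the *height* of $(i,j)$ be the least $h$ with $\lfloor i/2^h\rfloor=\lfloor j/2^h\rfloor$. It is at most $H=\lceil\lg(n+2)\rceil$, and it does not decrease when the interval is enlarged. It is found in constant time from the exclusive-or of $i$ and $j$ and a table of size $O(n)$.

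Store a gap with columns $(i,j)$ and height $h$ in the table entry $T[h,\lfloor i/2^h\rfloor]$. This is the rule by which an interval tree [4] assigns intervals to nodes. The table has $O(n)$ entries. Two gaps cannot share an entry, since both would cross the midpoint of the same dyadic interval. An insertion or deletion in the list changes $O(1)$ entries, and $T$ is cleared in $O(|R|)$ time after the sweep.

To *probe* height $h$ for $v$, test whether $T[h,\lfloor x(v)/2^h\rfloor]$ holds a gap containing $x(v)$. The probe takes constant time, and it succeeds exactly when $h$ is the height of $v$'s gap.

For the analysis, consider the sweep of all of $V$ at $\lambda$, with artificial live points in columns 0 and $n+1$. These points only delimit gaps and supply nothing. Let $h_v(\lambda)$ be the height of the interval between the nearest live points on each side of $v$, just before $v$ is processed. Then:

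- by Lemma 4.4, $h_v(\lambda)$ is nondecreasing in $\lambda$;
- by Lemma 4.5, whenever $v$ lies in a gap of the algorithm's list, that gap has height $h_v(\lambda)$.

Each $v$ keeps two integers, initially $h^-=1$ and $h^+=H$, such that $h^-\le h_v(\lambda)\le h^+$ for all thresholds still to be considered for $v$. To find its gap, probe the heights

$$h^-,\ h^+,\ h^-+1,\ h^+-1,\ \dots$$

until one succeeds. If this happens at height $h$, the number of probes is at most $2+2\min\{h-h^-,\,h^+-h\}$.

After the split, set $h^-=h$ if $v\in U_\lambda$, since its future thresholds are larger. Otherwise set $h^+=h$. If $v$ was not in a gap, leave both unchanged. The bounds remain valid because $h_v$ is nondecreasing.

Either update decreases $h^+-h^-$ by at least $\min\{h-h^-,\,h^+-h\}$. Hence $v$ makes at most $2\lceil\lg(K+1)\rceil+2H$ probes in the entire algorithm. Adding the initial sorts proves Proposition 4.2. $\square$

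### 4.3 A Lower Bound

Ben-Or [2] showed that an algebraic computation tree deciding membership in a subset of $\mathbb R^m$ with $N$ connected components has depth $\Omega(\log N-m)$.

Let $m=\lfloor n/2\rfloor$ and $\delta_i=i/(4m)$. Given $t\in\mathbb R^m$, use unit weights and place

- data value 1 at $u_i=(t_i-\delta_i,\,-t_i-\delta_i)$, for $1\le i\le m$;
- data value 0 at $v_j=(2j+\frac12,\,-2j+\frac12)$, for $1\le j\le n-m$.

These points are distinct, and $u_i\prec v_j$ iff $|t_i-2j|\le\frac12+\delta_i$. So the data is isotonic iff each $t_i$ avoids $n-m$ disjoint closed intervals. The set of such $t$ has at least $(m+1)^m$ components. The data is isotonic iff it equals its regression, which can be checked with $n$ further comparisons. Thus finding the regression requires depth $\Omega(n\log n)$, and Theorem 4.1 follows. $\square$

## 5 $L_p$ Approximation, $1<p<\infty$

Proposition 4.2 uses only (G1) and (G2), so it also applies to the derivative weights of Stout's $\epsilon$-partitioning [17, Sect. 5.1].

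**Theorem 5.1** *Let $1<p<\infty$ and $\delta>0$, and suppose that products and $(p-1)$st powers take constant time. For $n$ distinct points in the plane with positive weights, the $L_p$ isotonic regression can be found to within $\delta$ at every point in $O(n\log n+n\log K)$ time, where $K=2+\lfloor(y_{\max}-y_{\min})/\delta\rfloor$.*

*Proof* The gains

$$g_\lambda(v)=w_v\operatorname{sign}(y_v-\lambda)\,|y_v-\lambda|^{p-1}-\epsilon$$

satisfy (G1) and (G2). The regression is unique and has values in $[y_{\min},y_{\max}]$. For any isotonic $\mathbf f$ with values in this range,

$$\sum_v w_v|y_v-f_v|^p=\sum_v w_v|y_v-y_{\min}|^p-p\int_{y_{\min}}^{y_{\max}}g^0_\lambda(\{v:f_v>\lambda\})\,d\lambda .$$

Let $z_v=\sup(\{y_{\min}\}\cup\{\lambda:v\in U_\lambda\})$. Then $\mathbf z$ is isotonic, and $z_v\le y_{\max}$ because $U_{y_{\max}}=\emptyset$. For all but finitely many $\lambda$ in the range of integration, $\{v:z_v>\lambda\}=U_\lambda$. Hence $\mathbf z$ is the regression.

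Apply Proposition 4.2 with $\lambda_i=y_{\min}+(i-1)\delta$. Assign to $v$ the largest $\lambda_i$ with $v\in U_{\lambda_i}$, or $y_{\min}$ if there is none. The result is isotonic and within $\delta$ of $\mathbf z$. $\square$

## 6 Final Comments

The algorithm for arbitrary points needs only sorting, a linked list and a few arrays. The grid algorithm is considerably more elaborate, and its advantage over the direct method is asymptotic.

Several questions remain. We have no superlinear lower bound for grids, so $O(n)$ time may be possible. The lower bound of Sect. 4.3 does not apply when the points are supplied in both coordinate orders. The grid analysis uses the fact that each gain changes only once as the threshold increases, which fails for $p>1$. Finally, both algorithms depend on having only two dimensions, and we make no claim about the cases $d\ge3$ of [17, Theorem 4.1].
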